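\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\usepackage{algorithm}
\usepackage{algorithmic}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bt}{\overline{\tau}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\dist}{dist}
\allowdisplaybreaks

\title{FedClock: Addressing Unbounded Client Unavailability in Federated Learning at the Minimax Rate}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Federated Learning under Unbounded Client Unavailability}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
In federated learning (FL), some clients leave for good, some never appear, and availability may react to the course of training. The guarantees of FedAR and MIFA for smooth strongly convex losses exclude these events: they restrict the longest absence of every client, and their error grows with its square. We propose \textit{FedClock}, which needs only a bound $\bt$ on the staleness averaged over clients and rounds. Availability may depend arbitrarily on the past. With $N$ clients, $K$ stochastic gradients per participation, $T$ rounds and $S=T/(1+\bt)$, its expected optimality gap is at most a constant times
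\[
\Big(\mu+\frac LS\Big)\Big[R^2e^{-\Omega(S/\sqrt\kappa)}+\frac{\sigma^2}{\mu^2KNS}+\frac{D}{\mu^2}\Big(\frac1S+\frac{\kappa}{S^2}\Big)\Big],
\]
where $\kappa=L/\mu$ is the condition number, $R$ the initial distance, $\sigma^2$ the gradient variance and $D$ the heterogeneity at the optimum. For $\bt\ge1$, $N\ge4S$ and constant $K$, we prove a lower bound for all randomized algorithms that matches every term. For mini-batch algorithms it matches for every $K$. When absences are short or clients are few, an additional phase keeps the leading term of the FedAR bound and replaces its $1/T^2$ remainder by an exponentially small one.
\end{abstract}

\section{Introduction}

Federated learning (FL) trains one model on data held by many clients, which exchange updates with a server in rounds \cite{mcmahan}. The server does not control which clients respond. When local data differ, averaging only the responses it receives pulls the model toward the clients that respond most often.

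MIFA \cite{mifa} counters this bias by reusing the latest update of each absent client. FedAR, due to Jiang, Zhou, Zhang and Chakraborty \cite{fedar}, also amplifies a stored update as it ages and discards it once its age reaches a cutoff $g(t)$. Let $\overline\tau_T$ and $\tau_{\max}$ be the average and the maximum number of inactive rounds. For smooth strongly convex losses, Theorem~1 of \cite{fedar} bounds the optimality gap by
\begin{equation}\label{eq:source}
\mathcal O\Big(\frac{\sigma^2(1+\overline\tau_T)}{\mu KNT}\Big)
+\mathcal O\Big(\frac{F+R^2+\tau_{\max}^2L\sigma^2N\psi_{\max}}{K\mu^3T^2}\Big),
\end{equation}
where $F$ grows with the heterogeneity and $\psi_{\max}$ is the largest weight. The theorem assumes $\tau_{\max}\le g(t)=t_0+t/b$. It therefore does not cover the long absences for which the cutoff was designed. One departed client eventually violates the hypothesis, and for $\sigma>0$ the remainder does not vanish when $\tau_{\max}$ is proportional to $T$.

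We ask what accuracy is possible when only the \emph{average} staleness is bounded. Acceleration is the main difficulty. Momentum arguments track the loss at one common point, and this loss is not controlled while some clients are missing. FedClock keeps a separate momentum sequence for each client. It couples these sequences through a clock that slows down as the average client falls behind. Our contributions are as follows.
\begin{itemize}
\item We remove the restriction on $\tau_{\max}$ and all dependence on it (Theorem~1). The rate is accelerated, has no logarithmic factors, and holds when availability depends on past iterates and past gradient noise. Under such availability MIFA and FedAR can fail to converge even with $\tau_{\max}=1$.
\item When $\tau_{\max}$ or $N$ is small, we keep the first term of \eqref{eq:source} and make the remainder exponentially small (Theorem~2).
\item We show that every term in Theorem~1 is necessary for large populations (Theorem~3). In particular, for constant $K$ the worst-case cost of heterogeneity is $\frac{D}{\mu S}(1+\kappa/S)^2$.
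\end{itemize}

\section{Related Work}

The closest results are \eqref{eq:source} and the earlier MIFA bound of the same form \cite{mifa}; see Table~\ref{tab:compare}. Gu et al.\ \cite{mifa} also showed that the leading noise term is necessary. FedVARP \cite{fedvarp} uses stored updates under random sampling. FOCUS \cite{focus} and the method of \cite{area} treat strongly convex losses under probabilistic participation. FedSUM \cite{fedsum} allows arbitrary participation for non-convex losses, but its bound contains the maximum delay, and its average delay is a time average of the worst client's delay. Weighting a fresh update by the length of past absences comes from FedAU \cite{fedau} and from the echoing rule of Xiang et al.\ \cite{fedawe,fedswe}. We use this idea with absences measured on our clock.

In asynchronous optimization with identical data, the average delay can replace the maximum \cite{cohen,koloskova,mishchenko}. With arbitrary heterogeneity, the optimal time complexities of \cite{malenia,tyurin} depend on the slowest worker; for strongly convex losses they contain its response time multiplied by $\sqrt\kappa$. DREAM \cite{dream} achieves acceleration under one common fixed delay. Su et al.\ \cite{su} let an adversary remove a fraction of the clients in each round and obtain an error floor. To our knowledge, no earlier work gives the minimax rate under an average-staleness bound alone.

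Several of our tools are borrowed. Limiting the total step taken during a delay is due to Wu et al.\ \cite{wu}; we limit its average over clients. Holding mass for an absent node in running sums comes from robust push-sum \cite{hadjicostis,spiridonoff}. The two-sequence form of acceleration is from \cite{tseng,lan}, and the restart schedule follows \cite{ghadimi,aybat}. The lower bound uses Nesterov's chain \cite{nesterov}, the random rotations and flat regions of \cite{ws,graph}, and an indistinguishability argument familiar from robust learning \cite{karimireddy,su}.

\begin{table}[t]
\centering\small
\begin{tabular}{|l|l|l|}
\hline
 & MIFA, FedAR & FedClock\\ \hline
Staleness condition & at most $t_0+t/b$ for every client & average at most $\bt$\\ \hline
Permanent departures & not covered & covered\\ \hline
History-dependent availability & can fail (Section~3.2) & covered\\ \hline
Remainder for bounded $\tau_{\max}$ & order $\tau_{\max}^2/T^2$ & exponentially small\\ \hline
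\end{tabular}
\caption{Guarantees for smooth strongly convex losses}\label{tab:compare}
\end{table}

\section{Problem Setup}

A server and $N$ clients have $T$ rounds to minimize
\[
f(w)=\frac1N\sum\nolimits_{i=1}^Nf_i(w),\qquad w\in\mathbb R^d,
\]
starting from $w_0$. Let $w_*$ be the minimizer and $f_*=f(w_*)$. Let $R$ and $D$ be any numbers with
\begin{equation}\label{eq:RD}
\|w_0-w_*\|\le R,\qquad \frac1N\sum\nolimits_{i=1}^N\|\nabla f_i(w_*)\|^2\le D.
\end{equation}
This is the measure of heterogeneity used in \cite{mifa,fedar}.

\subsection{Availability Model}

In round $t$, each client in a set $\mathcal A(t)$ can communicate with the server and evaluate $K\ge1$ stochastic gradients. The set $\mathcal A(t)$ may be any randomized function of everything that happened before round $t$, and it may be empty. We write $\mathcal F_t$ for the $\sigma$-field generated by this history and by $\mathcal A(t)$. The staleness starts at $\tau(i,0)=0$. It equals $\tau(i,t)=0$ if $i\in\mathcal A(t)$, and $\tau(i,t)=\tau(i,t-1)+1$ otherwise. No client is required to participate even once.

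\subsection{Motivation}

Suppose first that a fraction $\epsilon$ of the clients never appears and the others always do. Then $\tau_{\max}=T$, while the average staleness is about $\epsilon T/2$. A useful bound should improve as $\epsilon$ decreases, and the remainder in \eqref{eq:source} does not.

Next, take $f_i(w)=w^2/2$ with independent symmetric gradient noise $\pm\sigma$. All clients attend the odd rounds. A client skips the following even round exactly when the first noise value it has just drawn is $+\sigma$. Thus $\tau_{\max}=1$. Give a stored update of age one the weight $\psi\in[1,2]$, which covers MIFA and FedAR, and use the rate $\eta_t=4/(t+a)$. For odd $t$ and fixed $K$, two rounds give
\[
w_{t+2}=w_t-\eta_t(\lambda_tw_t+\chi_t)+\mathcal O\big(\eta_t^2(|w_t|+\sigma)\big).
\]
Here $\lambda_t\in[2K,3K]$ and $\chi_t$ are bounded and independent of $w_t$, with means $K(3+\psi)/2$ and $\psi\sigma/2$. So the iterates stay bounded and $\E w_t\to-\psi\sigma/(K(3+\psi))\ne w_*$, however large $N$ is. The cause is that the total weight of a gradient is decided after its noise is known. FedClock uses each gradient once, with a weight fixed before it is drawn.

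\section{FedClock Algorithm}

FedClock runs in stages. A stage has a starting point $w$, a real length $n\ge1$ and a parameter $\Gamma>0$. Within a stage we number the rounds from $1$ and put
\[
r(x)=\frac\mu2\|x-w\|^2,\qquad h_i=f_i-r,\qquad G=\frac{\Gamma}{16L}.
\]

\subsubsection{Server Clock.}
The server keeps a clock $c_t$, with $c_0=0$, and a stamp $c^i$ for each client. The stamp is the clock value at the client's latest participation in the stage, and is initially $0$. Using the stamps at the start of round $t$, the server sets
\begin{equation}\label{eq:clock}
c_t=\min\Big\{n,\;1+\frac1N\sum\nolimits_ic^i\Big\},\qquad e_t=c_t-c_{t-1},\qquad \alpha_t=c_t^2-c_{t-1}^2 .
\end{equation}
By induction, the clock and the stamps never decrease, and $c_t\ge1$ for $t\ge1$. The stage ends as soon as $c_t=n$, without waiting for anyone.

The server also keeps a quadratic function, starting from $\Phi_0(x)=\frac\Gamma2\|x-w\|^2$. In round $t$ it computes
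\begin{equation}\label{eq:lend}
x_t=\argmin(\Phi_{t-1}+\alpha_tr),\qquad
\Phi_t^-=\Phi_{t-1}+\alpha_tr-\frac{\Gamma e_t}{2}\|\cdot-x_t\|^2 .
\end{equation}
One may view the subtracted term as lent to the clients in equal shares. Each share is restored when its client next appears.

\subsubsection{Local Update Weighting.}
A \emph{visit} is a pair $v=(i,t)$ with $i\in\mathcal A(t)$. Its \emph{block} $J_v$ consists of the rounds of the stage after the previous visit of $i$, up to and including $t$. Define
\[
b_v=\sum_{j\in J_v}e_j=c_t-c^i,\qquad P_v(x)=\sum_{j\in J_v}e_j\|x-x_j\|^2 .
\]
The visit is \emph{accepted} if $0<b_v\le G$. This is FedAR's cutoff, applied to clock time. For each client the server keeps a scalar $s_i$, initially $0$, and a vector $u_i$, initially $w$. For an accepted visit it sets
\begin{equation}\label{eq:query}
a_v=(s_i+b_v)^2-s_i^2,\qquad q_v=\frac1{b_v}\sum_{j\in J_v}e_jx_j,\qquad y_v=\frac{s_i^2u_i+a_vq_v}{s_i^2+a_v}.
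\end{equation}
The client returns the mean of $K$ stochastic gradients of $f_i$ at $y_v$. Subtracting $\nabla r(y_v)$ gives an unbiased estimate $\tilde p_v$ of $p_v=\nabla h_i(y_v)$. For any other visit we set $a_v=0$ and $\tilde p_v=p_v=0$.

\subsubsection{Global Model Update.}
Summing over the visits of round $t$, the server forms
\begin{equation}\label{eq:merge}
\Phi_t(x)=\Phi_t^-(x)+\frac1N\sum_v\Big(a_v\ip{\tilde p_v}{x}+\frac\Gamma2P_v(x)\Big),\qquad z_t=\argmin\Phi_t .
\end{equation}
For each accepted visit it then updates
\begin{equation}\label{eq:avg}
u_i\leftarrow\frac{s_i^2u_i+a_vz_t}{s_i^2+a_v},\qquad s_i\leftarrow s_i+b_v .
\end{equation}
All these minimizers exist. Indeed, the Hessian of $\Phi_t^-$ is the identity times
\begin{equation}\label{eq:hess}
\mu c_t^2+\Gamma\Big(1-c_t+\frac1N\sum\nolimits_ic^i\Big)\ \ge\ \mu c_t^2>0,
\end{equation}
and \eqref{eq:merge} can only increase it.

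\begin{algorithm}[t]
\small
\caption{FedClock}
\textbf{Input:} $w_0$, $L$, $\mu$, $N$, and $S=T/(1+\bt)$\qquad \textbf{Output:} $\tilde w$ and $\hat w$

\textbf{Server executes:}
\begin{algorithmic}[1]
\STATE $w\gets w_0$, \ $n_0\gets2^{13}\sqrt{L/\mu}$, \ $\bar n\gets S/128$
\STATE Repeat $\lfloor\bar n/n_0\rfloor$ times: $w\gets\text{Stage}(w,n_0,\mu n_0^2/32)$
\STATE For $n=2n_0,4n_0,8n_0,\dots$ with $n\le\bar n$: $w\gets\text{Stage}(w,n,\mu n^2/32)$
\STATE $\tilde w\gets w$
\STATE $\hat w\gets\text{Stage}(\tilde w,\bar n,\mu\bar n^2+16L\bar n)$ if $\bar n\ge1$, and $\hat w\gets\tilde w$ otherwise
\end{algorithmic}
\textbf{Stage($w,n,\Gamma$):}
\begin{algorithmic}[1]
\STATE Initialize $\Phi_0$, $c_0=0$, and $c^i=s_i=0$, $u_i=w$ for all $i$
\FOR{$t=1,2,\dots$}
\STATE Compute $c_t,e_t,\alpha_t$ by \eqref{eq:clock} and $x_t,\Phi_t^-$ by \eqref{eq:lend}
\STATE If $c_t=n$, return $w^+=n^{-2}\sum_{j\le t}\alpha_jx_j$
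\STATE For each accepted visit, send $y_v$ from \eqref{eq:query} and obtain $\tilde p_v$
\STATE Apply \eqref{eq:merge} and \eqref{eq:avg}, and set $c^i\gets c_t$ for all $i\in\mathcal A(t)$
\ENDFOR
\end{algorithmic}
\end{algorithm}

Algorithm~1 gives the schedule of stages. Clients keep no state and exchange one vector in each direction. Up to a constant, $P_v(x)=b_v\|x-q_v\|^2$, and $b_vq_v$ is a difference of two values of the running sum $\sum_je_jx_j$. So the server stores two vectors per client. Unlike FedAR, it needs $N$, $T$ and the bound $\bt$. It does not need $\sigma$, $D$ or $R$.

\section{Theoretical Analysis of FedClock}

We state the upper bounds first and then the lower bound. All proofs are in the Appendix. The letter $C$ denotes absolute constants, which we have not optimized.

\subsection{Convergence Guarantees}

\noindent\textbf{Assumption 1: Smoothness.} Every $\nabla f_i$ is $L$-Lipschitz.\\
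\textbf{Assumption 2: Strong convexity.} Every $f_i$ is $\mu$-strongly convex, with $\mu>0$. We write $\kappa=L/\mu$.\\
\textbf{Assumption 3: Variance bound.} Each oracle call uses a fresh independent sample and returns an unbiased estimate of $\nabla f_i$ with variance at most $\sigma^2$.\\
\textbf{Assumption 4: Average staleness.} Almost surely, $\frac1{NT}\sum_{t=1}^T\sum_{i=1}^N\tau(i,t)\le\bt$.

Assumptions 1 and 2 are those of \cite{fedar}. Its variance condition $\E\|\tilde\nabla f_i-\psi\nabla f_i\|^2\le\sigma^2$ implies our variance bound, because its estimator is unbiased. Put $S=T/(1+\bt)$ and
\[
\mathcal E(\beta,Q)=R^2\exp\Big(-\frac{\beta QS}{\sqrt\kappa}\Big)+\frac{\sigma^2}{\mu^2KNS}+\frac D{\mu^2}\Big(\frac1S+\frac{\kappa}{Q^2S^2}\Big),
\qquad \mathcal E=\mathcal E(2^{-20},1).
\]

\noindent\textbf{Theorem 1:} Under Assumptions 1 to 4, FedClock uses at most $T/2$ rounds, and
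\[
\E\|\tilde w-w_*\|^2\le C\,\mathcal E,\qquad\quad
\E f(\hat w)-f_*\le C\Big(\mu+\frac LS\Big)\mathcal E .
\]

\noindent\textbf{Remark 1.} For $S\ge\kappa$, the optimality gap is
\[
\mathcal O\Big(\frac{1+\bt}{\mu T}\Big(\frac{\sigma^2}{KN}+D\Big)+\mu R^2e^{-\Omega(S/\sqrt\kappa)}\Big).
\]
It tends to zero whenever $\bt=o(T)$, even if $\tau_{\max}=T$. The noise term is the first term of \eqref{eq:source}. The term in $D$ is of order $1/T$, which Theorem~3 shows to be unavoidable when clients can disappear. When they cannot, the next theorem removes it.

\medskip
\noindent\textbf{Theorem 2:} Let Assumptions 1 to 4 hold, and let $\tau_{\max}\in[\bt,\infty]$ be a known almost sure bound on all $\tau(i,t)$. Put $\tau_*=\min\{1+\tau_{\max},\,N(1+\bt)\}$ and suppose $T\ge256\tau_*$. Then FedClock, followed by the phase in Appendix~C, uses at most $T$ rounds and returns $w'$ with
\[
\E f(w')-f_*\le C\,\frac{\sigma^2(1+\bt)}{\mu KNT}+C\Big(\mu+\frac LS\Big)\mathcal E\,\exp\Big(-\frac{T}{512\,\tau_*\sqrt\kappa}\Big).
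\]

\noindent\textbf{Remark 2.} The remainder is exponentially small in $T/((1+\tau_{\max})\sqrt\kappa)$, in place of the $\tau_{\max}^2/T^2$ remainder of \cite{mifa,fedar}. The choice $\tau_{\max}=\infty$ is allowed, and gives exponential decay in $S/(N\sqrt\kappa)$. We do not claim that these two exponents are optimal.

\subsection{Lower Bound}

An algorithm has \emph{depth} $Q\in\{1,\dots,K\}$ if the oracle calls of each round are made in at most $Q$ successive batches. The query points of a batch, and the output, may be arbitrary randomized functions of all earlier answers of all clients. FedClock has depth $1$. Methods with $K$ local steps, such as FedAR, have depth $K$.

\medskip
\noindent\textbf{Theorem 3:} Let $\kappa\ge2$, $\bt\ge1$, $S\ge1$ and $N\ge4S$. For every algorithm of depth $Q$ there is an instance, in some dimension, that satisfies Assumptions 1 to 4 and \eqref{eq:RD}, on which the output $\hat w$ obeys
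\begin{align*}
\E\|\hat w-w_*\|^2&\ge\frac1C\min\{R^2,\mathcal E(23,Q)\},\\
\E f(\hat w)-f_*&\ge\frac1C\Big(\mu+\frac LS\Big)\min\{R^2,\mathcal E(23,Q)\}.
\end{align*}
The schedule of this instance is deterministic and may be revealed in advance.

\medskip
\noindent\textbf{Remark 3.} Suppose $\mathcal E\le R^2$. For constant $Q$, Theorems 1 and 3 determine the minimax squared distance and the minimax optimality gap, up to absolute constants in front and in the exponent. This covers all algorithms when $K$ is constant, and mini-batch algorithms for every $K$. They also show that history-dependent availability is no harder, in the worst case, than a schedule known in advance. For large $Q$, the polynomial terms still match once $S\ge\kappa$. The exponent and the term $\kappa D/(\mu S)^2$ then differ from the lower bound by factors $Q$ and $Q^2$, and we do not close this gap. By Remark~2, some lower bound on $N$ is needed in Theorem~3.

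\section{Conclusion}

A bound on average staleness is enough for accelerated FL with smooth strongly convex losses, even when clients leave permanently and availability reacts to training. FedClock attains the minimax rate for large populations and a constant number of local steps. With one more phase it also sharpens the FedAR guarantee when absences are short. The results are theoretical, and the stated constants are too large for practical tuning. The exact benefit of many sequential local steps remains open, and we have not treated non-convex losses.

\appendix

\section{The Clock}

A \emph{run} of length $n$ is a sequence of consecutive rounds in which the clock follows \eqref{eq:clock}, starting from zero stamps. A round is \emph{open} if $c_t<n$.

\medskip
\noindent\textbf{Lemma 1.}
(a) Take any initial segment of a run. For each client, cut the segment into blocks that end at its participations; the last block may be incomplete. Put $b_J=\sum_{t\in J}e_t$. Summing over the blocks of all clients, $\frac1N\sum_Jb_J^2\le2n$.

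(b) Under Assumption 4, disjoint runs of lengths $n_1,n_2,\dots$ contain at most $2T(\sum_jn_j/S)^{1/2}$ open rounds among the first $T$ rounds of training.

\begin{proof}
If round $t$ lies in the block $J$ of client $i$, put $b_{i,t}=\sum_{j\in J,\,j\le t}e_j$. This equals $c_t-c^i$, with the stamp taken at the start of round $t$. By \eqref{eq:clock}, $\frac1N\sum_ib_{i,t}\le1$, with equality in open rounds. Since $b_J^2\le2\sum_{t\in J}e_tb_{i,t}$, we get $\frac1N\sum_Jb_J^2\le2\sum_te_t\le2n$. This is (a).

For (b), let the segment consist of the $k$ open rounds of one run that occur by time $T$. Client $i$ is absent in the first $|J|-1$ rounds of each of its blocks, so $|J|^2\le\sum_{t\in J}(1+2\tau(i,t))$. By the Cauchy--Schwarz inequality and (a),
\[
k=\frac1N\sum_{t,i}b_{i,t}\le\frac1N\sum_J|J|\,b_J\le\sqrt{2n}\,\Big(\frac1N\sum_{t,i}(1+2\tau(i,t))\Big)^{1/2},
\]
where $t$ ranges over the segment. Sum over the runs and apply Cauchy--Schwarz again. The total is at most $(2\sum_jn_j)^{1/2}(T(1+2\bt))^{1/2}\le2T(\sum_jn_j/S)^{1/2}$. \qed
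\end{proof}

The stage lengths in Algorithm~1 are at least $1$, and their sum is at most $\bar n+2\bar n+\bar n=S/32$. Each stage has only one round that is not open. Hence the stages occupy at most $2T/\sqrt{32}+T/32<T/2$ of the first $T$ rounds. In particular, they all finish by round $T/2$, almost surely.

\section{Proof of Theorem 1}

\noindent\textbf{Lemma 2.} Consider a stage that almost surely finishes by round $T$. Put $\Delta=\|w-w_*\|^2$, and take expectations conditionally on the history before the stage. Then
\begin{equation}\label{eq:stage1}
\E\|w^+-w_*\|^2\le\frac{2\Gamma}{\mu n^2}\Delta+\frac{8\mu n+256L}{\Gamma}\Big(\Delta+\frac D{\mu^2}\Big)+\frac{32\sigma^2}{\mu^2KNn}.
\end{equation}
If $\Gamma\ge16Ln$, then also
\begin{equation}\label{eq:stage2}
\E f(w^+)-f_*\le\frac{\Gamma}{n^2}\Delta+\frac{4n}{\Gamma}(D+\mu^2\Delta)+\frac{16\sigma^2}{\mu KNn}.
\end{equation}

\begin{proof}
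Translating the origin changes each $\Phi_t$ only by a constant, so assume $w_*=0$. Each $h_i$ is convex and $L$-smooth. Put
\[
g_i=\nabla h_i(0)=\nabla f_i(0)+\mu w,\qquad B_i(x)=h_i(x)-h_i(0)-\ip{g_i}{x}\ge0 .
\]
Then $\frac1N\sum_ig_i=\mu w$ and $\frac1N\sum_i\|g_i\|^2\le D':=D+\mu^2\Delta$.

Let $m$ be the round in which $c_m=n$. For the analysis only, complete this round by letting \emph{every} client visit with exact gradients, and apply \eqref{eq:query}--\eqref{eq:avg}. This does not change $x_1,\dots,x_m$ or $w^+$. The blocks of each client now partition $\{1,\dots,m\}$. Write $z_v=z_t$ for $v=(i,t)$, and let $V_i$ be the set of visits of client $i$. Define
\[
X=\sum_t\alpha_t\|x_t\|^2,\qquad \Pi=\frac1N\sum_vP_v(z_v).
\]
We will use $\sum_t\alpha_t=n^2$ and $\alpha_t\le2ne_t$. All iterates are square integrable, because there are at most $T$ rounds, the gradients are Lipschitz, and all coefficients are bounded by \eqref{eq:hess}.

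\smallskip
\emph{Step 1: the server.}
The gradient of $\Phi_t^-$ vanishes at $x_t$, so by \eqref{eq:hess} this point minimizes $\Phi_t^-$. Hence $\Phi_t^-(z_t)\ge\Phi_t^-(x_t)\ge\min\Phi_{t-1}+\alpha_tr(x_t)$. Insert this in \eqref{eq:merge} and sum over $t$:
\[
\min\Phi_m\ge\sum_t\alpha_tr(x_t)+\frac1N\sum_va_v\ip{\tilde p_v}{z_v}+\frac\Gamma2\Pi .
\]
In $\Phi_m$, the terms $P_v$ cancel all the terms subtracted in \eqref{eq:lend}. Therefore $\min\Phi_m\le\Phi_m(0)=\frac\Gamma2\Delta+n^2r(0)$. Since $r(x)-r(0)=\frac\mu2\|x\|^2-\frac1N\sum_i\ip{g_i}{x}$, we obtain
\begin{equation}\label{eq:server}
\frac\mu2X+\frac\Gamma2\Pi+\frac1N\sum_va_v\ip{\tilde p_v}{z_v}-\frac1N\sum_{i,t}\alpha_t\ip{g_i}{x_t}\le\frac\Gamma2\Delta .
\end{equation}

\emph{Step 2: one client.}
Consider an accepted visit $v\in V_i$. Let $A,u$ be the values of $s_i^2,u_i$ before it, and $A^+=A+a_v$, $u^+$ their values after it. Then $u^+-y_v=a_v(z_v-q_v)/A^+$. Smoothness and then convexity give
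\begin{align*}
A^+h_i(u^+)&\le A\big[h_i(y_v)+\ip{p_v}{u-y_v}\big]+a_v\big[h_i(y_v)+\ip{p_v}{z_v-y_v}\big]\\
&\qquad+\frac{La_v^2}{2A^+}\|z_v-q_v\|^2\\
&\le Ah_i(u)+a_vh_i(0)+a_v\ip{p_v}{z_v}+\frac\Gamma8P_v(z_v).
\end{align*}
For the last term we used $a_v^2/A^+\le4b_v^2\le4Gb_v$ and Jensen's inequality $b_v\|z_v-q_v\|^2\le P_v(z_v)$. From now on, $s_i$ and $u_i$ denote the final values. By \eqref{eq:avg}, $s_i^2u_i=\sum_{v\in V_i}a_vz_v$. Telescoping yields
\begin{equation}\label{eq:client}
\sum_{v\in V_i}a_v\ip{p_v}{z_v}\ge s_i^2B_i(u_i)+\sum_{v\in V_i}a_v\ip{g_i}{z_v}-\frac\Gamma8\sum_{v\in V_i}P_v(z_v).
\end{equation}

\emph{Step 3: heterogeneity.}
Let $\omega_v=\sum_{t\in J_v}\alpha_t$. With the stamp taken before the visit, $\omega_v=(c^i+b_v)^2-(c^i)^2$. The counter $s_i$ never exceeds $c^i$, so $a_v\le\omega_v$. For $v\in V_i$ and $t\in J_v$, put $\pi_{i,t}=a_v/\omega_v\in[0,1]$, with $\pi_{i,t}=1$ if $\omega_v=0$. Then
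\begin{multline}\label{eq:split}
\frac1N\sum_i\Big(\sum_{v\in V_i}a_v\ip{g_i}{z_v}-\sum_t\alpha_t\ip{g_i}{x_t}\Big)\\
=\frac1N\sum_i\sum_{v\in V_i}\sum_{t\in J_v}\pi_{i,t}\alpha_t\ip{g_i}{z_v-x_t}
-\sum_t\alpha_t\Big\langle\frac1N\sum_i(1-\pi_{i,t})g_i,\,x_t\Big\rangle .
\end{multline}
By Young's inequality and $\alpha_t\le2ne_t$,
\[
\alpha_t\|g_i\|\,\|z_v-x_t\|\le\frac{\Gamma e_t}{4}\|z_v-x_t\|^2+\frac{2n\alpha_t}{\Gamma}\|g_i\|^2 .
\]
So the first sum on the right of \eqref{eq:split} is at least $-\frac\Gamma4\Pi-2n^3D'/\Gamma$.

For the second sum, put $\delta_t=\frac1N\sum_i(1-\pi_{i,t})$. By Cauchy--Schwarz, the vector paired with $x_t$ has squared norm at most $\delta_tD'$. The sum is therefore at most $\frac\mu4X+D'\Lambda/\mu$ in absolute value, where
\begin{equation}\label{eq:lost}
\Lambda:=\sum_t\alpha_t\delta_t=\frac1N\sum_i(n^2-s_i^2)\le\frac{2n}N\sum_{v:\,b_v>G}b_v\le\frac{2n}{GN}\sum_vb_v^2\le\frac{64Ln^2}{\Gamma}.
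\end{equation}
The last step is Lemma~1(a).

\smallskip
\emph{Step 4: noise.}
Let $\xi_t=\frac1N\sum_va_v(\tilde p_v-p_v)$, summed over the visits of round $t$; thus $\xi_m=0$. The event $\{t<m\}$, the weights $a_v$, the points $y_v$ and the Hessian $\gamma_tI$ of $\Phi_t$ are all $\mathcal F_t$-measurable. So is $z_t+\xi_t/\gamma_t$. Using $\gamma_t\ge\mu c_t^2$ and $a_v\le2c_tb_v$,
\[
\E[\ip{\xi_t}{z_t}\mid\mathcal F_t]=-\frac{\E[\|\xi_t\|^2\mid\mathcal F_t]}{\gamma_t}\ge-\frac{\sigma^2}{KN^2}\sum_v\frac{a_v^2}{\mu c_t^2}\ge-\frac{4\sigma^2}{\mu KN^2}\sum_vb_v^2 .
\]
By Lemma~1(a), $\E\sum_t\ip{\xi_t}{z_t}\ge-8n\sigma^2/(\mu KN)$.

\smallskip
\emph{Step 5: conclusion.}
Substituting Steps 2--4 into \eqref{eq:server} gives
\begin{equation}\label{eq:master}
\E\Big[\frac\mu4X+\frac1N\sum_is_i^2B_i(u_i)+\frac\Gamma8\Pi\Big]\le\frac\Gamma2\Delta+\frac{2n^3D'}{\Gamma}+\frac{D'}{\mu}\E\Lambda+\frac{8n\sigma^2}{\mu KN}.
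\end{equation}
Jensen's inequality gives $X\ge n^2\|w^+\|^2$. Together with \eqref{eq:lost}, this proves \eqref{eq:stage1}.

Now let $\Gamma\ge16Ln$, that is, $G\ge n$. Every visit with $b_v>0$ is accepted, so $a_v=\omega_v$, $s_i=n$ and $\Lambda=0$. Moreover $u_i-w^+=n^{-2}\sum_{v\in V_i}\sum_{t\in J_v}\alpha_t(z_v-x_t)$, and hence
\[
\frac{n^2}N\sum_i\|u_i-w^+\|^2\le2n\Pi .
\]
Since $B_i$ is nonnegative and $L$-smooth, $\|\nabla B_i\|^2\le2LB_i$. Thus $B_i(w^+)\le2B_i(u_i)+L\|u_i-w^+\|^2$. Finally, $f(x)-f_*=\frac\mu2\|x\|^2+\frac1N\sum_iB_i(x)$, so
\[
n^2\big(f(w^+)-f_*\big)\le\frac\mu2X+\frac2N\sum_in^2B_i(u_i)+2Ln\Pi .
\]
The right side is at most twice the bracket in \eqref{eq:master}. This proves \eqref{eq:stage2}. \qed
\end{proof}

\noindent\emph{Proof of Theorem 1.}
Appendix~A bounds the number of rounds. Let $n\ge n_0$ and $\Gamma=\mu n^2/32$. Then $2\Gamma/(\mu n^2)=1/16$ and $(8\mu n+256L)/\Gamma=256/n+2^{13}\kappa/n^2\le1/16$. So \eqref{eq:stage1} gives
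\[
\E\|w^+-w_*\|^2\le\frac18\|w-w_*\|^2+\varphi(n),\qquad
\varphi(n)=\frac{2^{13}}{\mu^2}\Big(\frac Dn+\frac{\kappa D}{n^2}+\frac{\sigma^2}{KNn}\Big).
\]
Put $M=\lfloor\bar n/n_0\rfloor$, so that $8^{-M}\le8\exp(-2^{-20}S/\sqrt\kappa)$. If $M=0$, then $\tilde w=w_0$ and the distance bound follows. Otherwise, after line~2 the mean squared distance is at most $8^{-M}R^2+2\varphi(n_0)$. Since $\varphi(n/2)\le4\varphi(n)$, it is at most $8^{-M}R^2+2\varphi(n)$ after the stage of length $n$ in line~3. The last length used exceeds $\bar n/2=S/256$. Hence $\E\|\tilde w-w_*\|^2\le C\mathcal E$.

If $\bar n\ge1$, then \eqref{eq:stage2} applies to the final stage and gives
\[
\E f(\hat w)-f_*\le\Big(5\mu+\frac{16L}{\bar n}\Big)\E\|\tilde w-w_*\|^2+\frac{4D}{\mu\bar n}+\frac{16\sigma^2}{\mu KN\bar n}\le C\Big(\mu+\frac LS\Big)\mathcal E .
\]
If $\bar n<1$, then $S<128$, and $f(w_0)-f_*\le LR^2/2$ suffices. \qed

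\section{Proof of Theorem 2}

Put $n=\tau_*/(1+\bt)\ge1$ and $M=\lfloor T/(256\tau_*)\rfloor\ge T/(512\tau_*)$. The additional phase makes $2M$ accelerated gradient steps, each based on one run of length $n$.

\smallskip
\emph{An unbiased gradient.}
To estimate $\nabla f(y)$, continue the run until every stamp equals $n$. At each visit $v$, the client returns the mean $\tilde g_v$ of $K$ stochastic gradients at $y$. Put $g=\frac1{Nn}\sum_vb_v\tilde g_v$.

We first count the rounds that these runs occupy by time $T$. Since $2Mn\le S/128$, Lemma~1(b) allows at most $T/\sqrt{32}$ open rounds. Suppose run $j$ has $k_j+1$ rounds that are not open. Then some client is absent in the first $k_j$ of them. Hence $k_j\le\tau_{\max}$ and $\sum_jk_j^2\le2NT\bt$. The number of such rounds is therefore at most
\[
2M+\min\big\{2M\tau_{\max},\,\sqrt{4MNT\bt}\big\}\le T/128+T/8 .
\]
The total is below $T/2$, so all runs finish by round $T$.

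The weights $b_v$ of each client sum to exactly $n$, and each is fixed before $\tilde g_v$ is drawn. So $g-\nabla f(y)$ is a sum of martingale differences up to a bounded stopping time. Given the past, it has mean zero and, by Lemma~1(a), variance at most $\nu=2\sigma^2/(KNn)$.

\smallskip
\emph{The accelerated steps.}
The rest is the standard analysis of stochastic acceleration (cf.\ \cite{nesterov,ghadimi,aybat}). Start from $w=z=\hat w$. For $0<\theta\le\kappa^{-1/2}$ and $\eta=\theta^2/\mu\le1/L$, set
\[
y=\frac{w+\theta z}{1+\theta},\qquad w^+=y-\eta g,\qquad z^+=(1-\theta)z+\theta y-\frac\theta\mu g .
\]
Write $p=\nabla f(y)$. Smoothness gives $\E f(w^+)\le f(y)-\frac\eta2\|p\|^2+\frac\eta2\nu$. Since $\theta(z-y)=y-w$, expanding the square gives
\begin{multline*}
\frac\mu2\E\|z^+-w_*\|^2\le\frac{(1-\theta)\mu}2\|z-w_*\|^2+\frac{\theta\mu}2\|y-w_*\|^2\\
-\ip{p}{(1-\theta)(y-w)+\theta(y-w_*)}+\frac\eta2(\|p\|^2+\nu).
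\end{multline*}
Add the two bounds. Use $f(y)-\ip p{y-w}\le f(w)$ and $f(y)-\ip p{y-w_*}\le f_*-\frac\mu2\|y-w_*\|^2$. For $U=f(w)-f_*+\frac\mu2\|z-w_*\|^2$, this yields
\[
\E U^+\le(1-\theta)U+\theta^2\nu/\mu .
\]
Take $M$ steps with $\theta=\kappa^{-1/2}$, and then take $\theta=2/(j+2\sqrt\kappa)$ for $j=1,\dots,M$. We claim that, for $0\le j\le M$,
\[
\E U_{M+j}\le e^{-M/\sqrt\kappa}\,\E U_0+\frac{4\nu}{\mu(j+2\sqrt\kappa)} .
\]
The case $j=0$ follows by summing a geometric series. The induction step is the inequality $(1-\frac2k)\frac4{k-1}+\frac4{k^2}\le\frac4k$ for $k=j+2\sqrt\kappa$. Let $w'$ be the last value of $w$. Since $U_0\le2(f(\hat w)-f_*)$ and $nM\ge S/512$, Theorem~1 completes the proof. \qed

\section{Proof of Theorem 3}

We need the classical chain bound in a form that allows parallel, randomized and unbounded queries. The method is that of \cite{nesterov,ws,graph}; we include a proof of this form.

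\medskip
\noindent\textbf{Lemma 3.} Fix $\ell,\varrho>0$ and integers $k\ge0$ and $W\ge1$. In a sufficiently large dimension there is a random convex $\ell$-smooth function $\phi$ with two properties. The minimizer $x_\phi$ of $\phi+\frac\mu2\|\cdot\|^2$ has norm at most $\varrho$. Every randomized algorithm that makes $k$ batches of at most $W$ exact first-order queries to $\phi$ has an output $\hat x$ with
\[
\E\|\hat x-x_\phi\|^2\ge\frac{\varrho^2}{288}\exp\big(-4(k+1)\sqrt{\mu/\ell}\big).
\]

\begin{proof}
Let $o_1,\dots,o_m$ be a uniformly random orthonormal system in $\mathbb R^d$, and write $x_j=\ip{o_j}x$. Consider
\[
H(x)=\frac\ell8\sum_{j<m}(x_j-x_{j+1})^2+\frac\mu2\|x\|^2-\beta x_1 .
\]
Let $\zeta\in(0,1)$ solve $\ell(1-\zeta)^2=4\mu\zeta$. Then $\ln(1/\zeta)\le\zeta^{-1/2}-\zeta^{1/2}=2\sqrt{\mu/\ell}$. The optimality equations show that the minimizer $x^\circ$ of $H$ lies in the span of the $o_j$, with $x_j^\circ$ proportional to $\zeta^{j-1}+\zeta^{2m-j}$. Choose $\beta$ so that $\|x^\circ\|=\varrho/2$. As $m\to\infty$, the norm of $(x^\circ_j)_{j>k+1}$ tends to $\varrho\zeta^{k+1}/2$. Fix $m$ so that this norm is at least $3\eta$, where $\eta=\varrho\zeta^{k+1}/12$.

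For $\delta>0$ and $a\in\{0,1\}$, define
\begin{gather*}
\mathcal C_a=\{x:\ \|x\|\le\varrho,\ \ |x_j-x_{j+1}|\le\delta\text{ for all }j<m\text{ with }j\equiv a\bmod2\},\\
\phi(x)=\frac\ell4\big(\dist^2(x,\mathcal C_0)+\dist^2(x,\mathcal C_1)\big)-\beta x_1 .
\end{gather*}
This function is convex and $\ell$-smooth. The slabs that define one $\mathcal C_a$ have orthogonal normals, and projection onto their intersection does not increase the norm. Hence, for $\|x\|\le\varrho$,
\[
\phi(x)=\frac\ell8\sum_{j<m}\big(|x_j-x_{j+1}|-\delta\big)_+^2-\beta x_1 .
\]
As $\delta\to0$, the function $\phi+\frac\mu2\|\cdot\|^2$ tends to $H$ uniformly on this ball, and uniformly in $d$. By strong convexity, its minimizer over the ball tends to the interior point $x^\circ$, and is then the global minimizer. Fix $\delta$ so that $\|x_\phi-x^\circ\|\le\eta$ and $\delta\sqrt m\le\eta$. In particular, $\|x_\phi\|\le\varrho$.

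Consider an ideal execution in which batch $j$ is answered using only the slabs of index at most $j$. Given the algorithm's random seed, the queries of batch $j$ depend only on $o_1,\dots,o_j$. Let $y$ be the projection of such a query onto one of the two truncated sets, so $\|y\|\le\varrho$. There are two cases.
\begin{itemize}
\item If $a\equiv j\bmod 2$, then $y$ depends only on $o_1,\dots,o_{j+1}$, and the omitted slabs involve only $o_{j+2},\dots,o_m$.
\item Otherwise, $y$ depends only on $o_1,\dots,o_j$, and the omitted slabs involve only $o_{j+1},\dots,o_m$.
\end{itemize}
In both cases $\E\ip{o_l}y^2\le\varrho^2/(d-m)$ for every $o_l$ in an omitted slab. The same bound holds for $l>k+1$ and the output $\hat x$, which we may project onto the ball without increasing its error.

Take $d$ large. By Markov's inequality and a union bound, with probability at least $1/2$ all these inner products are at most $\delta/2$ in absolute value. On this event every truncated projection lies in the full set $\mathcal C_a$, so it is the true projection. The ideal and real executions then coincide, and
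\[
\|\hat x-x_\phi\|\ge3\eta-\delta\sqrt m-\eta\ge\eta .
\]
Thus $\E\|\hat x-x_\phi\|^2\ge\eta^2/2$, which is the claim. \qed
\end{proof}

\noindent\emph{Proof of Theorem 3.}
Take $w_0=0$. In each of four constructions, a set of $\lfloor N/(4S)\rfloor$ \emph{hidden} clients is never available. Their fraction $\epsilon$ lies in $[1/(8S),1/(4S)]$. They contribute at most $\epsilon T\le(1+\bt)/4\le\bt/2$ to the average staleness. Their losses have Hessian $LI$, so $f$ is strongly convex with modulus $(1-\epsilon)\mu+\epsilon L$. Therefore
\[
f(x)-f_*\ge\frac1{16}\Big(\mu+\frac LS\Big)\|x-w_*\|^2,
\]
and it suffices to prove the distance bound. We call the other clients \emph{visible}. Except in case (b), a hidden client holds $\frac L2\|x-w_*\|^2$, where $w_*$ minimizes the mean visible loss. Except in case (a), gradients are exact.

\smallskip
\emph{(a) Noise.}
Visible clients attend the multiples of $\lfloor\bt/2\rfloor+1$. Their staleness is at most $\bt/2$, and they attend at most $3S$ rounds. They all hold $\frac\mu2(x-\theta)^2$ on $\mathbb R$, with Gaussian gradient noise of variance $\sigma^2$. The heterogeneity is zero. Let $\theta=\pm\varrho$ with $\varrho^2=\min\{R^2,\sigma^2/(12\mu^2KNS)\}$. The Kullback--Leibler divergence between the two transcripts is at most $3SKN\cdot2\mu^2\varrho^2/\sigma^2\le1/2$. By Pinsker's inequality, their total variation distance is at most $1/2$. So for one sign, $|\hat w-\theta|\ge\varrho$ with probability at least $1/4$, and the mean squared error is at least $\varrho^2/4$.

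\smallskip
\emph{(b) The term $D/(\mu^2S)$.}
Visible clients always attend and hold $\frac\mu2x^2$. Hidden clients hold $\frac L2(x-\theta)^2-\frac{1-\epsilon}\epsilon\mu\theta x$. Then $w_*=\theta$, and the heterogeneity is $\mu^2\theta^2(1-\epsilon)/\epsilon\le8S\mu^2\theta^2$. Let $\theta=\pm\varrho$ with $\varrho^2=\min\{R^2,D/(8\mu^2S)\}$. The transcript does not depend on the sign, so for one sign the mean squared error is at least $\varrho^2$.

\smallskip
\emph{(c) The exponential term.}
Use the schedule of (a). All visible clients hold $\phi+\frac\mu2\|\cdot\|^2$, with $\phi$ from Lemma~3 for $\ell=L-\mu\ge L/2$, $\varrho=R$ and $W=NK$. The heterogeneity is zero. The number $k$ of batches satisfies $k+1\le4QS$. So for some realization of $\phi$, the mean squared error is at least $\frac{R^2}{288}\exp(-23QS/\sqrt\kappa)$.

\smallskip
\emph{(d) The term $\kappa D/(\mu QS)^2$.}
Put $\lambda=\kappa/(QS)^2$. If $\lambda>1$, case (c) already gives a constant multiple of $R^2$. If $\lambda<1/S$, case (b) covers this term. So let $1/S\le\lambda\le1$.

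Choose $\lfloor\lambda N/4\rfloor\ge1$ visible clients to be \emph{slow}. Their fraction $\epsilon'$ among the visible clients is at least $\lambda/8$. They attend the multiples of $\lfloor2\bt/\lambda\rfloor+1$. They therefore contribute at most $\bt/2$ to the average staleness, and attend at most $\lambda T/(2\bt)\le\lambda S$ rounds. The remaining visible clients always attend and hold $\frac\mu2\|\cdot\|^2$. The slow clients hold $\phi/\epsilon'+\frac\mu2\|\cdot\|^2$, with $\phi$ from Lemma~3 for
\[
\ell=\epsilon'(L-\mu)\ge\frac{\lambda L}{16},\qquad \varrho^2=\min\Big\{R^2,\frac{\lambda D}{8\mu^2}\Big\},\qquad W=NK .
\]
All losses are $L$-smooth and $\mu$-strongly convex, and $w_*=x_\phi$. Since $\nabla\phi(w_*)=-\mu w_*$, the heterogeneity is at most $\mu^2\varrho^2(1-\epsilon')/\epsilon'\le D$. Only slow clients reveal anything about $\phi$, so $k+1\le2Q\lambda S$. Hence
\[
4(k+1)\sqrt{\mu/\ell}\le32\,QS\sqrt{\lambda/\kappa}=32,
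\]
and for some realization of $\phi$ the mean squared error is at least $e^{-32}\varrho^2/288$.

\smallskip
For each of the four terms of $\mathcal E(23,Q)$ that is nonzero, we have found an instance whose error is at least an absolute constant times the minimum of that term and $R^2$. The largest of these minima is at least $\frac14\min\{R^2,\mathcal E(23,Q)\}$. \qed

\end{document}
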